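# The Quantum Ruzsa Divergence of Magic Is Additive up to a Factor of Two, and the Factor Is Optimal in Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Ruzsa divergence of Bu, Gu, and Jaffe is additive under tensor products. We determine how much of this additivity passes to the associated magic measure $M_{Rz}$, uniformly in the prime local dimension $d$. We first prove that $M_{Rz}(\rho_1\otimes\cdots\otimes\rho_k)\ge\frac12\sum_iM_{Rz}(\rho_i)$ for arbitrary multi-qudit states. We then show that no constant larger than $1/2$ works for all $d$. For every even $n$, there are pure $n$-qudit states for which one copy and two copies both have magic $(1+o(1))\,n\log d$ as $d\to\infty$. Finally, for every fixed prime $d$ and all sufficiently large $n$, we find two pure $n$-qudit states for which additivity fails by $\Omega(n/\log n)$. For qubits, the last result concerns the basis-minimized measurement entropy.

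**Index Terms.** Quantum Ruzsa divergence, magic states, stabilizer states, additivity, quantum entropy

## I. Introduction

Ruzsa divergence measures how much the entropy of a random variable grows when an independent variable is added to it. Bu, Gu, and Jaffe [1] used their quantum convolution $\boxtimes$ [2] to define a quantum version, $D_{Rz}(\rho\|\sigma)=S(\rho\boxtimes\sigma)-S(\rho)$. Its minimum over stabilizer states $\sigma$ is the quantum Ruzsa divergence of magic $M_{Rz}(\rho)$. The convolutional strong subadditivity and the triangle inequality conjectured in [1] have since been proved by Goodarzi [3], and $M_{Rz}$ has been extended to channels [4].

It is shown in [1] that $D_{Rz}$ is additive under tensor products, invariant under Clifford unitaries, and monotone under partial trace. The last two properties pass to $M_{Rz}$. The first gives only subadditivity, because the optimal stabilizer state for a product input may be entangled. In this work we ask how much such entanglement can save.

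The same question arises for qubits. On pure states, $M_{Rz}$ is the least Shannon entropy of a measurement in a stabilizer basis. The qubit version of this quantity was introduced by Niroula et al. [5], and Tarabunga et al. [6] proved that it is a strong monotone. They also observed that subadditivity can be strict, and gave numerical evidence for approximately linear growth on tensor powers. We know of no earlier result that determines the worst-case loss, or that gives an unbounded loss for two factors.

More is known about other magic measures. The stabilizer fidelity [7] and the stabilizer extent [8] are not multiplicative, and the relative entropy of magic is not additive [9], [10]. Extensive lower bounds for such measures on product states are given in [11]. The counterexample in [7] pairs a random state $\psi$ with its complex conjugate $\bar\psi$, a device familiar from channel additivity [12], [13]. It works because one outcome of the Bell measurement on $\psi\otimes\bar\psi$ has probability $d^{-n}$, far above the average $d^{-2n}$. Such an outcome has almost no effect on Shannon entropy. For $M_{Rz}$ we need the bulk of the Bell distribution to be concentrated, while $\psi$ stays spread out in every stabilizer basis.

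*Summary of main results.* In § III, we prove that
$$\frac12\sum_iM_{Rz}(\rho_i)\le M_{Rz}\Big(\bigotimes_i\rho_i\Big)\le\sum_iM_{Rz}(\rho_i)$$
for any number of states, pure or mixed, on any numbers of qudits. We also prove exact additivity for pure single-qudit states whose magic is at most $\frac12\log d$.

In § IV, we show that the constant $\frac12$ and the threshold $\frac12\log d$ are both optimal as $d\to\infty$. In this limit a pure state can have nearly maximal magic, while a second copy adds only a vanishing fraction to it. The examples are random quadratic phases in the digits of the computational basis label.

In § V, we treat every fixed prime $d$, including $d=2$. A different random construction gives two pure $n$-qudit states with an additivity gap of order at least $n/\log n$, for all large $n$. We do not determine the best constant for a fixed $d$.

## II. Preliminary

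Throughout, $d$ is prime, $\mathcal H=\mathbb C^d$, logarithms are natural, and $e(t)=\exp(2\pi\mathrm it)$. We write $H$, $S$, and $D$ for Shannon entropy, von Neumann entropy, and quantum relative entropy. A unit vector and its density matrix are denoted by the same letter.

Let $X|j\rangle=|j+1\rangle$ and $Z|j\rangle=e(j/d)|j\rangle$. For $x=(p,q)$ in the phase space $V^n=\mathbb Z_d^n\times\mathbb Z_d^n$, the Weyl operator is $w(x)=Z^pX^q$. We omit the phases used in [1], which play no role here. We have
$$w(x)w(x')=e([x,x']/d)\,w(x')w(x),\qquad [x,x']=p\cdot q'-q\cdot p'.$$
For a subspace $B\subseteq V^n$ with symplectic complement $B^\perp$, define
$$\mathcal E_B(\rho)=\mathbb E_{x\in B^\perp}\,w(x)\rho\,w(x)^\dagger .$$
This channel fixes $w(x)$ for $x\in B$ and annihilates the other Weyl operators. Hence $\mathcal E_B\mathcal E_C=\mathcal E_{B\cap C}$.

**Definition 1 (Characteristic function and Bell distribution).** For an $n$-qudit state $\rho$, let $\Xi_\rho(x)=\operatorname{Tr}[\rho\,w(x)^\dagger]$. The Bell distribution of a pure state $\psi$ is the probability distribution $P_\psi(x)=d^{-n}|\Xi_\psi(x)|^2$ on $V^n$.

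**Definition 2 (Stabilizer basis).** A subspace $L$ is isotropic if $L\subseteq L^\perp$, and Lagrangian if $L=L^\perp$. The Weyl operators of a Lagrangian $L$ have a joint eigenbasis, called a stabilizer basis. Its elements are pure stabilizer states. We write $H_L(\rho)=S(\mathcal E_L(\rho))$ for the entropy of the outcome when $\rho$ is measured in this basis.

There are at most $d^{2n^2}$ Lagrangians, and so at most $d^{3n^2}$ pure stabilizer states. The convex hull of the pure stabilizer states is denoted by STAB.

**Definition 3 (Quantum Ruzsa divergence of magic [1]).** Fix nonzero $s,t\in\mathbb Z_d$ with $s^2+t^2=1$. The state $\rho\boxtimes\sigma$ is obtained from $\rho\otimes\sigma$ by applying $|u,v\rangle\mapsto|su+tv,-tu+sv\rangle$ and discarding the second system. Set
$$M_{Rz}(\rho)=\min_{\sigma\in\mathrm{STAB}}S(\rho\boxtimes\sigma)-S(\rho).$$

**Lemma 4 ([1, § IV-B]).** For every state $\rho$,
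$$M_{Rz}(\rho)=\min_{L\text{ Lagrangian}}H_L(\rho)-S(\rho).\tag{1}$$

Suitable $s,t$ exist exactly when $d\ge7$. For $d=2,3,5$ we take (1) as the definition. For pure qubit states it is the measure of [5], [6]. Formula (1) shows that $M_{Rz}$ is continuous, Clifford invariant, subadditive, and at most $n\log d$.

We collect the standard facts about pure states that we need.

**Lemma 5.** Let $\psi$ be a pure $n$-qudit state, and let $\bar\psi$ be its complex conjugate in the computational basis.

1. **Bell measurement:** $M_{Rz}(\bar\psi)=M_{Rz}(\psi)$ and $M_{Rz}(\psi\otimes\bar\psi)\le H(P_\psi)$.
2. **Overlap bound:** $M_{Rz}(\psi)\ge-\log\max_\phi|\langle\phi|\psi\rangle|^2$, where $\phi$ ranges over pure stabilizer states.
3. **Collision bound:** $H_L(\psi)\ge n\log d-\log\sum_{x\in L}|\Xi_\psi(x)|^2$ for every Lagrangian $L$.
4. **Self-duality:** $|B|\,P_\psi(B^\perp)=\sum_{x\in B}|\Xi_\psi(x)|^2$ for every subspace $B$.

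*Proof.* Complex conjugation permutes the stabilizer bases. The vectors $d^{-n/2}\sum_u w(x)|u\rangle\otimes|u\rangle$ form a stabilizer basis, in which $\psi\otimes\bar\psi$ has outcome distribution $P_\psi$. This proves item 1. Items 2 and 3 say that Shannon entropy dominates min-entropy and collision entropy. Both sides of item 4 equal $d^n\operatorname{Tr}[\psi\,\mathcal E_B(\psi)]$. ∎

## III. Additivity up to a Factor of Two

**Theorem 6 (Lower bound for tensor products).** For every prime $d$ and all multi-qudit states $\rho_1,\dots,\rho_k$,
$$M_{Rz}(\rho_1\otimes\cdots\otimes\rho_k)\ge\frac12\sum_{i=1}^kM_{Rz}(\rho_i).$$

To prove this, we extend $H_L$ from Lagrangians to all subspaces and relax the minimum in (1). The relaxed quantity is exactly additive.

### A. Entropy of a subspace of phase space

**Definition 7 (Subspace entropy).** For an $n$-qudit state $\rho$ and a subspace $B\subseteq V^n$, let
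$$h_\rho(B)=S(\mathcal E_B(\rho))+\log|B|-n\log d.$$

Thus $h_\rho(0)=0$, $h_\rho(V^n)=S(\rho)+n\log d$, and $h_\rho(L)=H_L(\rho)$ for Lagrangian $L$.

Item 1 of the next lemma is an instance of strong subadditivity for commuting conditional expectations [14]. A related submodular function is used in [3].

**Lemma 8.** The subspace entropy has the following properties.

1. **Submodularity:** $h_\rho(B)+h_\rho(C)\ge h_\rho(B\cap C)+h_\rho(B+C)$.
2. **Bounded increments:** $h_\rho(C)\le h_\rho(B)+\log|C/B|$ if $B\subseteq C$.
3. **Additivity on direct sums:** $h_{\rho_1\otimes\rho_2}(B_1\oplus B_2)=h_{\rho_1}(B_1)+h_{\rho_2}(B_2)$.

*Proof.* Since $\mathcal E_B$ is an average over a group action, $D(\sigma\|\mathcal E_B\sigma)=S(\mathcal E_B\sigma)-S(\sigma)$ for every state $\sigma$. Data processing under $\mathcal E_C$ gives
$$\begin{aligned}
S(\mathcal E_B\rho)-S(\mathcal E_{B+C}\rho)&=D(\mathcal E_{B+C}\rho\,\|\,\mathcal E_B\rho)\\
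&\ge D(\mathcal E_C\rho\,\|\,\mathcal E_{B\cap C}\rho)\\
&=S(\mathcal E_{B\cap C}\rho)-S(\mathcal E_C\rho).
\end{aligned}$$
Together with $|B||C|=|B\cap C||B+C|$, this proves item 1. Item 2 holds because $\mathcal E_B=\mathcal E_B\mathcal E_C$ and $\mathcal E_B$ does not decrease entropy. Item 3 follows from $\mathcal E_{B_1\oplus B_2}=\mathcal E_{B_1}\otimes\mathcal E_{B_2}$. ∎

### B. An additive relaxation

**Proposition 9.** Define
$$\widetilde M(\rho)=\min_{B\subseteq V^n}\frac{h_\rho(B)+h_\rho(B^\perp)}2-S(\rho),$$
where the minimum is over all subspaces. Then

1. $\widetilde M(\rho_1\otimes\rho_2)=\widetilde M(\rho_1)+\widetilde M(\rho_2)$;
2. $\widetilde M(\rho)\le M_{Rz}(\rho)\le2\widetilde M(\rho)$.

*Proof.* (1) Taking $B$ to be a direct sum gives subadditivity. For the converse, let $V_1,V_2$ be the two phase spaces and write $h=h_{\rho_1\otimes\rho_2}$. Given $B\subseteq V_1\oplus V_2$, let $B_1=B\cap V_1$, and let $B_2$ be the projection of $B$ to $V_2$. Then $B+V_1=V_1\oplus B_2$. Apply submodularity to $B$ and $V_1$, and cancel $h_{\rho_1}(V_1)$, to obtain
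$$h(B)\ge h_{\rho_1}(B_1)+h_{\rho_2}(B_2).$$
The intersection of $B^\perp$ with $V_2$ is $B_2^\perp$, and its projection to $V_1$ is $B_1^\perp$. Here the complements are taken within $V_2$ and $V_1$. Hence the same argument for $B^\perp$ and $V_2$ gives
$$h(B^\perp)\ge h_{\rho_1}(B_1^\perp)+h_{\rho_2}(B_2^\perp).$$
Adding the two inequalities proves superadditivity.

(2) The first inequality follows by taking $B$ Lagrangian. For the second, fix any $B$. The subspace $R=B\cap B^\perp$ is isotropic, and $R^\perp=B+B^\perp$. Choose a Lagrangian $L\supseteq R$, and put $\ell=\log|L/R|=\log|R^\perp/L|$. Then
$$\begin{aligned}
h_\rho(B)+h_\rho(B^\perp)&\ge h_\rho(R)+h_\rho(R^\perp)\\
&\ge\big(H_L(\rho)-\ell\big)+\big(S(\rho)+\ell\big)\\
&\ge M_{Rz}(\rho)+2S(\rho).
\end{aligned}$$
The first line is submodularity. The second uses bounded increments and $S(\mathcal E_{R^\perp}\rho)\ge S(\rho)$, and the third uses (1). ∎

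*Proof of Theorem 6.* By Proposition 9,
$$M_{Rz}\Big(\bigotimes_i\rho_i\Big)\ge\widetilde M\Big(\bigotimes_i\rho_i\Big)=\sum_i\widetilde M(\rho_i)\ge\frac12\sum_iM_{Rz}(\rho_i).\qquad∎$$

**Corollary 10 (Exact additivity below a threshold).** For pure single-qudit states $\psi_1,\dots,\psi_k$,
$$M_{Rz}(\psi_1\otimes\cdots\otimes\psi_k)\ge\sum_i\min\Big\{M_{Rz}(\psi_i),\ \tfrac12\log d\Big\}.$$
In particular, $M_{Rz}$ is additive on this product if $M_{Rz}(\psi_i)\le\frac12\log d$ for all $i$.

*Proof.* Every subspace of $V^1$ is $0$, $V^1$, or Lagrangian. Hence the $i$-th summand equals $\widetilde M(\psi_i)$. ∎

**Remark 11.** Proposition 9 is an entropic counterpart of the stabilizer-alignment criterion of Bravyi et al. [7] for multiplicativity of the stabilizer fidelity. That criterion also enlarges the optimization, from stabilizer states to stabilizer projections weighted by the inverse square root of their rank.

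## IV. Optimality in Large Dimension

**Theorem 12 (Two copies with nearly the magic of one).** For every prime $d$ and every $n\ge1$, there is a pure $n$-qudit state $\psi$ such that
$$\begin{aligned}
M_{Rz}(\psi)&\ge n\big(\log d-13(\log d)^{2/3}\big),\\
M_{Rz}(\psi\otimes\bar\psi)&\le n\big(\log d+28(\log d)^{2/3}\big).
\end{aligned}$$
If $n$ is even, $\psi$ can be chosen so that $\bar\psi=U\psi$ for a Clifford unitary $U$. In that case the second bound also holds for $\psi\otimes\psi$.

We have not optimized the constants, and the theorem is informative only for very large $d$.

Our states are locally quadratic phases on a generalized arithmetic progression. Such functions go back to Furstenberg–Weiss and Gowers, and show that a large $U^3$ norm on a cyclic group does not force correlation with a global quadratic phase (see [15]). We use a progression of growing rank that fills the group up to a factor $d^{o(1)}$, together with a random phase.

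### A. Quadratic phases in the digits

Fix an integer $g\ge1$ with $3^g\le d$. Let $b=2r+1$ be the largest odd integer with $b^g\le d$. Then $b\ge3$, and
$$b^g\le d<(b+2)^g\le2^gb^g.\tag{2}$$
Let $J=\{-r,\dots,r\}$, and define $\pi:\mathbb Z^{ng}\to\mathbb Z_d^n$ by
$$\pi(z)_l=\sum_{a=0}^{g-1}z_{l,a}\,b^a\bmod d,\qquad l=1,\dots,n.$$
Balanced base-$b$ expansions are unique, so $\pi$ is injective on $J^{ng}$.

**Definition 13 (Digit-quadratic state).** For a quadratic form $Q$ on $\mathbb Z^{ng}$ with real coefficients, let
$$|\psi_Q\rangle=b^{-ng/2}\sum_{z\in J^{ng}}e(Q(z))\,|\pi(z)\rangle.$$

**Lemma 14 (Concentrated Bell distribution).** For every $Q$,
$$H(P_{\psi_Q})\le n\log d+14gn.$$

*Proof.* Let $K(u)=\min\{1,1/(2b\|u\|)\}$, where $\|u\|$ is the distance from $u$ to the nearest integer. The sum of $e(uz)$ over at most $b$ consecutive integers $z$ has modulus at most $bK(u)$.

We first show that, for all real $\xi_0,\dots,\xi_{g-1}$,
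$$\sum_{p=0}^{d-1}\ \prod_{a=0}^{g-1}K(\xi_a+b^ap/d)^{3/2}\le10^g.\tag{3}$$
Let $y_0,\dots,y_{g-1}$ be the first $g$ base-$b$ digits of $p/d$. The fractional part of $b^ap/d$ lies in $[y_a/b,(y_a+1)/b)$. By (2), each digit string arises from at most $2^g$ values of $p$. For any partition of $\mathbb R/\mathbb Z$ into $b$ equal arcs, the suprema of $K^{3/2}$ over the arcs have sum at most
$$3+2\sum_{j\ge1}(2j)^{-3/2}<5.$$
Summing over digit strings gives the bound $2^g5^g$, which is (3).

Next, we have
$$|\Xi_{\psi_Q}(p,q)|=b^{-ng}\,\Big|\sum_{\eta:\ \pi(\eta)=q}\ \ \sum_{z:\ z,\,z+\eta\in J^{ng}}e\big(Q(z)-Q(z+\eta)+p\cdot\pi(z)/d\big)\Big|,$$
where $\eta$ has integer entries in $[-2r,2r]$. For fixed $\eta$, the variable $z$ ranges over a product of intervals, and $Q(z)-Q(z+\eta)$ is affine in $z$. Denote its linear coefficients by $\xi_{l,a}(\eta)$. Then
$$|\Xi_{\psi_Q}(p,q)|\le\sum_{\eta:\ \pi(\eta)=q}\ \prod_{l,a}K\big(\xi_{l,a}(\eta)+b^ap_l/d\big).\tag{4}$$

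The sum in (4) has at most $2^{gn}$ terms. Indeed, for each $l$, the integer $\sum_a\eta_{l,a}b^a$ has modulus less than $d$ and a prescribed residue, so it takes at most two values. Given its value, each of $\eta_{l,0},\dots,\eta_{l,g-2}$ is in turn determined modulo $b$, which leaves at most two choices. The last digit is then determined.

By (3), (4), and the triangle inequality in $\ell^{3/2}$, for each $q$ we have
$$\sum_p|\Xi_{\psi_Q}(p,q)|^{3/2}\le\big(2^{3/2}\cdot10\big)^{gn}\le29^{gn}.$$
Shannon entropy is at most Rényi entropy of order $3/4$. Therefore
$$H(P_{\psi_Q})\le4\log\sum_xP_{\psi_Q}(x)^{3/4}\le4\log\big(d^{n/4}\,29^{gn}\big)\le n\log d+14gn.\qquad∎$$

### B. Overlap with stabilizer states

We choose $Q$ at random, in a way that depends on the parity of $n$.

- If $n$ is odd, let $\zeta_1,\dots,\zeta_G$ be the $G=ng$ digits $z_{l,a}$, and put $\mathcal B=J$.
- If $n$ is even, let $\zeta_1,\dots,\zeta_G$ be the $G=ng/2$ Gaussian integers $z_{2l-1,a}+\mathrm iz_{2l,a}$, and put $\mathcal B=J+\mathrm iJ$.

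In both cases $J^{ng}$ is identified with $\mathcal B^G$. Set
$$Q(\zeta)=\operatorname{Re}\sum_{\alpha\le\alpha'}\lambda_{\alpha\alpha'}\,\zeta_\alpha\zeta_{\alpha'},\tag{5}$$
where the $\lambda_{\alpha\alpha'}$ are independent and uniform on the square $[0,1]+\mathrm i[0,1]$.

The next proof organizes moments by isotropic subspaces, as is done over finite fields for random stabilizer states in [16].

**Lemma 15 (Moment bound).** For every unit vector $\phi\in\mathcal H^{\otimes n}$ and every integer $j\ge1$,
$$\mathbb E\,|\langle\phi|\psi_Q\rangle|^{2j}\le b^{\,4j^2-ngj}.$$

*Proof.* Put $c(\zeta)=|\langle\phi|\pi(\zeta)\rangle|$ for $\zeta\in\mathcal B^G$, so that $\sum_\zeta c(\zeta)^2\le1$. For a Gaussian integer $u$, the mean of $e(\operatorname{Re}(\lambda_{\alpha\alpha'}u))$ is $1$ if $u=0$ and $0$ otherwise. Expanding the power gives
$$\mathbb E\,|\langle\phi|\psi_Q\rangle|^{2j}\le b^{-ngj}\sum\ \prod_{l=1}^{2j}c(\zeta^{(l)}).\tag{6}$$
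The sum is over tuples $\zeta^{(1)},\dots,\zeta^{(2j)}\in\mathcal B^G$ such that
$$\sum_{l\le j}\zeta^{(l)}_\alpha\zeta^{(l)}_{\alpha'}-\sum_{l>j}\zeta^{(l)}_\alpha\zeta^{(l)}_{\alpha'}=0\qquad\text{for all }\alpha,\alpha'.$$

View such a tuple as a $G\times2j$ matrix with columns $\zeta^{(l)}$. Its rows span a subspace $W\subseteq\mathbb C^{2j}$ on which the nondegenerate bilinear form $\sum_{l\le j}v_lv'_l-\sum_{l>j}v_lv'_l$ vanishes. Hence $\dim W\le j$, and $W$ is spanned by $j$ vectors from $\mathcal B^{2j}$. So there are at most $|\mathcal B|^{2j^2}\le b^{4j^2}$ possible subspaces $W$. It remains to show that each contributes at most $1$ to the sum in (6).

Extend $W$ to a totally isotropic subspace $W'$ of dimension $j$. Choose a set $I$ of $j$ coordinates such that $W'$ projects bijectively onto $\mathbb C^I$. A vector of $W'$ supported on $I$ is orthogonal to $W'$, hence to $\mathbb C^I$, and is therefore zero. Thus the projection of $W'$ to the coordinates outside $I$ is also injective.

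It follows that a matrix with rows in $W$ is determined by its columns in $I$, and also by its columns outside $I$. By the Cauchy–Schwarz inequality, these matrices contribute at most
$$\Big(\sum\prod_{l\in I}c(\zeta^{(l)})^2\Big)^{1/2}\Big(\sum\prod_{l\notin I}c(\zeta^{(l)})^2\Big)^{1/2}\le1.\qquad∎$$

### C. Proof of optimality

*Proof of Theorem 12.* If $\log d<11$, the claimed lower bound is negative, and $\psi=|0\rangle^{\otimes n}$ suffices. Otherwise take $g=\lceil(\log d)^{2/3}\rceil$. Then $g\le2(\log d)^{2/3}$ and $3^g\le d$.

Let $j=\lceil n\sqrt g\rceil\le2n\sqrt g$. Summing Lemma 15 over the pure stabilizer states $\phi$, we find a form $Q$ as in (5) with
$$\max_\phi|\langle\phi|\psi_Q\rangle|^{2j}\le d^{3n^2}b^{\,4j^2-ngj}.$$
Hence
$$\begin{aligned}
M_{Rz}(\psi_Q)&\ge ng\log b-4j\log b-\frac{3n^2}{j}\log d\\
&\ge n\Big(\log d-g-\frac{11\log d}{\sqrt g}\Big)\\
&\ge n\big(\log d-13(\log d)^{2/3}\big),
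\end{aligned}$$
where the first line is the overlap bound of Lemma 5 and the second uses (2). The upper bound on $M_{Rz}(\psi_Q\otimes\bar\psi_Q)$ follows from Lemmas 5 and 14.

Finally, let $n$ be even. Multiplication by $\mathrm i$ preserves $\mathcal B^G$, and $Q(\mathrm i\zeta)=-Q(\zeta)$. Under $\pi$, this multiplication becomes the map $(u,v)\mapsto(-v,u)$ on each pair of qudits. The corresponding permutation of the computational basis is a Clifford unitary, and it sends $\psi_Q$ to $\psi_{-Q}=\bar\psi_Q$. ∎

By subadditivity, the regularization $M_{Rz}^\infty(\rho)=\lim_kM_{Rz}(\rho^{\otimes k})/k$ exists and is at most $M_{Rz}(\rho^{\otimes2})/2$. Theorems 6 and 12 therefore give the following.

**Corollary 16 (The constant $1/2$ is optimal).** Every state satisfies $M_{Rz}^\infty\ge\frac12M_{Rz}$. As $d\to\infty$, uniformly in even $n$, there are pure $n$-qudit states $\psi$ for which both
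$$\frac{M_{Rz}(\psi\otimes\psi)}{2M_{Rz}(\psi)}\qquad\text{and}\qquad\frac{M^\infty_{Rz}(\psi)}{M_{Rz}(\psi)}$$
equal $\frac12+O((\log d)^{-1/3})$.

In particular, if an additive function $f$ satisfies $f\le M_{Rz}\le Cf$ in local dimension $d$, then $C\ge2-O((\log d)^{-1/3})$. So the factor in Proposition 9 is also asymptotically optimal.

**Corollary 17 (The threshold $\frac12\log d$ is optimal).** Fix $\mu\in(\frac12,1)$. For all sufficiently large primes $d$, there is a pure single-qudit state $\psi$ with
$$M_{Rz}(\psi)=M_{Rz}(\bar\psi)=\mu\log d,\qquad M_{Rz}(\psi\otimes\bar\psi)=(1+o(1))\log d.$$

*Proof.* Take $g$ and $Q$ from the proof of Theorem 12 with $n=1$, and consider $\psi_{tQ}$ for $t\in[0,1]$. At $t=0$, the amplitudes in the Fourier basis have modulus at most $\prod_aK(b^ap/d)$. By (3), the outcome distribution has Rényi entropy of order $3/4$ at most $4g\log10=o(\log d)$. At $t=1$, the magic is $(1-o(1))\log d$. By continuity, some $t$ gives magic $\mu\log d$. For this state, Lemma 14 bounds $M_{Rz}(\psi\otimes\bar\psi)$ from above, and Corollary 10 bounds it from below. ∎

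## V. Failure of Additivity in Every Prime Dimension

The digit construction needs a large local dimension. For a fixed $d$, we instead accumulate a constant gain in Bell entropy from each of many random blocks. We then remove most of the advantage that the block structure gives to measurements on a single copy.

**Theorem 18 (Nearly extensive gap).** For every prime $d$ and all $n\ge n_0(d)$, there is a pure $n$-qudit state $\psi$ such that
$$M_{Rz}(\psi\otimes\bar\psi)\le M_{Rz}(\psi)+M_{Rz}(\bar\psi)-\frac{\log d}{400}\cdot\frac n{\log n}.$$

In this section $d$ is fixed, $n\to\infty$, and implicit constants may depend on $d$. We use $k$ blocks of $m$ qudits and an ancilla of $n_2$ qudits, where
$$m=\lceil6\log_dn\rceil,\quad N=d^m,\quad k=\Big\lfloor\frac n{2m}\Big\rfloor,\quad n_1=km,\quad n_2=n-n_1.$$
We also put $\kappa=\lfloor0.69\,k/\log d\rfloor$. Note that $\kappa\le k\le n_2$.

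### A. Random blocks

Let $\mathcal K\subseteq\mathcal H^{\otimes m}$ be the subspace fixed by the parity operator $|u\rangle\mapsto|-u\rangle$. For $d=2$ it is the whole space. The Gaussian limit in the next lemma is familiar for the Pauli spectrum of random qubit states [17].

**Lemma 19.** Let $\theta$ be a uniformly random unit vector in $\mathcal K$. Then $\mathbb E|\Xi_\theta(x)|^2=1/(N+1)$ for $x\ne0$. For all large $m$,
$$\mathbb E\,H(P_\theta)\le2\log N-0.729.$$

*Proof.* The symplectic group is transitive on nonzero vectors, and each of its elements is implemented by a Clifford unitary commuting with parity (see [18] for odd $d$). So the law of $|\Xi_\theta(x)|$ is the same for all $x\ne0$. The first claim now follows from $\sum_x|\Xi_\theta(x)|^2=N$ and $\Xi_\theta(0)=1$.

Take $w(x)$ to be $Z$ on the first qudit. Then $\Xi_\theta(x)$ has the law of
$$\sum_uc_uE_u\Big/\sum_uE_u,\qquad c_u=\cos(2\pi u_1/d),$$
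where $u$ ranges over $\mathbb Z_d^m/\{\pm1\}$ and the $E_u$ are independent standard exponential variables. For $d=2$, there are $N$ terms, with $\sum c_u=0$ and $\sum c_u^2=N$. For odd $d$, there are $(N+1)/2$ terms, with $\sum c_u=1/2$ and $\sum c_u^2=(N+2)/4$. In both cases, the central limit theorem and the law of large numbers show that $\sqrt N\,\Xi_\theta(x)$ converges in law to a real standard Gaussian $\mathcal G$.

With $y_x=N|\Xi_\theta(x)|^2$, we have
$$H(P_\theta)=2\log N-N^{-2}\sum_xy_x\log y_x.$$
The summand at $x=0$ is nonnegative. The function $y\log y$ is continuous and bounded below, so for $x\ne0$,
$$\liminf_{m\to\infty}\mathbb E\,[y_x\log y_x]\ge\mathbb E\,[\mathcal G^2\log\mathcal G^2]=2-\gamma-\log2=0.7296\ldots,$$
where $\gamma$ is Euler's constant. ∎

The construction works because this constant exceeds $\log2=0.6931\ldots$.

### B. A subspace for dephasing

For $x\in V^{n_1}$, let $|x|$ be the number of blocks on which $x$ is nonzero, and put $F(x)=(N+1)^{-|x|}$. If $\Theta=\theta_1\otimes\cdots\otimes\theta_k$ has independent blocks as in Lemma 19, then $\mathbb E|\Xi_\Theta(x)|^2=F(x)$.

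**Lemma 20.** There is a subspace $A\subseteq V^{n_1}$ of dimension $\kappa$ such that, uniformly over all isotropic $B\subseteq A^\perp$,
$$\sum_{x\in B}F(x)\le2^kd^{-\kappa}\exp(o(k)).$$

We choose $A$ one generator at a time while controlling a potential, as in the construction of list-decodable linear codes in [19]. Here the potential is a Schatten norm.

*Proof.* On two copies of $\mathcal H^{\otimes n_1}$, put $u(x)=w(x)\otimes w(x)^\dagger$. These operators span a $*$-algebra $\mathcal A$. Let $\tau$ be the normalized trace, and let $\|Y\|_\nu=\tau(|Y|^\nu)^{1/\nu}$.

On a single block, $N^{-1}\sum_xu(x)$ is the swap of the two copies. Hence
$$\sum_xF(x)u(x)=\Big(\frac N{N+1}(I+\mathrm{Swap})\Big)^{\otimes k}=\beta^{-1}\Pi,\qquad\beta=\Big(\frac{N+1}{2N}\Big)^k,\tag{7}$$
where $\Pi$ is a projection with $\tau(\Pi)=\beta$. We have $2^{-k}\le\beta\le2^{1-k}$, and so
$$\varepsilon:=d^\kappa\beta\le2\exp(-0.003k).$$

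For $a\in V^{n_1}$, let $T_a$ denote conjugation by $w(a)\otimes I$. It multiplies $u(x)$ by $e([a,x]/d)$. Thus, for uniform $a$,
$$\mathbb E_a\,T_a(Y)=\tau(Y)I\qquad\text{for all }Y\in\mathcal A.\tag{8}$$
For vectors $a_1,\dots,a_\kappa$ to be chosen, define
$$Y_0=\Pi,\qquad Y_{l+1}=\sum_{c\in\mathbb Z_d}T_{ca_{l+1}}(Y_l).$$
Each $Y_l$ is a positive element of $\mathcal A$, and its support projection has normalized trace at most $d^l\beta\le\varepsilon$.

Let $\nu=\lceil k^{1/3}\rceil\ge2$. We claim that $a_{l+1}$ can be chosen so that
$$\tau(Y_{l+1}^{2\nu})\le2d\,\tau(Y_l^{2\nu}).\tag{9}$$
Write $Y=Y_l$, take $a=a_{l+1}$ uniformly at random, and expand the left side into $d^{2\nu}$ words. The $d$ constant words contribute $d\,\tau(Y^{2\nu})$. Every other word has adjacent factors $T_{ca}(Y)T_{c'a}(Y)$ with $c\ne c'$. By Hölder's inequality, its normalized trace has modulus at most
$$\|Y\,T_{a'}(Y)\|_\nu\ \|Y\|_{2\nu}^{2\nu-2},$$
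where $a'=(c'-c)a$ is uniform.

The Araki–Lieb–Thirring inequality [20] gives $\|YY'\|_\nu^\nu\le\tau(Y^\nu Y'^{\,\nu})$ for positive $Y,Y'$ and $\nu\ge2$. Therefore
$$\begin{aligned}
\mathbb E\,\|Y\,T_{a'}(Y)\|_\nu&\le\big(\mathbb E\,\tau(Y^\nu\,T_{a'}(Y^\nu))\big)^{1/\nu}\\
&=\|Y\|_\nu^2\\
&\le\varepsilon^{1/\nu}\|Y\|_{2\nu}^2.
\end{aligned}$$
The first line also uses Jensen's inequality, the second is (8), and the third is Hölder's inequality with the support projection of $Y$. Thus
$$\mathbb E\,\tau(Y_{l+1}^{2\nu})\le\big(d+d^{2\nu}\varepsilon^{1/\nu}\big)\,\tau(Y^{2\nu}).$$
Since $d^{2\nu}\varepsilon^{1/\nu}\le\exp\big(O(k^{1/3})-\Omega(k^{2/3})\big)$, this proves (9) for large $n$.

Iterating (9) and using $n_1=O(k\log k)$, we obtain
$$\|Y_\kappa\|_\infty\le\big(d^{2n_1}(2d)^\kappa\big)^{1/(2\nu)}=\exp(o(k)).$$
Let $A_0$ be the span of $a_1,\dots,a_\kappa$. By (7),
$$Y_\kappa=d^\kappa\beta\sum_{x\in A_0^\perp}F(x)u(x).$$
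Given an isotropic $B\subseteq A_0^\perp$, let $\phi$ be a joint unit eigenvector of its Weyl operators. The expectation of $u(x)$ in $\phi\otimes\phi$ is $|\Xi_\phi(x)|^2$, which is nonnegative everywhere and equals $1$ on $B$. Hence
$$\sum_{x\in B}F(x)\le\frac{\|Y_\kappa\|_\infty}{d^\kappa\beta}\le2^kd^{-\kappa}\exp(o(k)).$$
Any $\kappa$-dimensional subspace $A\supseteq A_0$ has the required property. ∎

### C. The purified state

We use the following concentration inequality.

**Lemma 21 ([21, Theorem 5.17]).** Let $f$ be a real function of independent Haar-random unitaries, each of size at least $N_0$. Suppose that $f$ is $\Lambda$-Lipschitz for the $\ell^2$-sum of the Hilbert–Schmidt metrics. Then, for $t>0$,
$$\Pr[f\le\mathbb Ef-t]\le\exp\Big(-\frac{(N_0-2)t^2}{24\Lambda^2}\Big).$$

*Proof of Theorem 18.* Take $\Theta$ and $A$ as in § V-B. Fix orthonormal vectors $|a\rangle$, $a\in A$, in the ancilla, whose dimension is $N_2=d^{n_2}$. For an independent Haar-random unitary $U$ on the ancilla, set
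$$|\psi\rangle=|A|^{-1/2}\sum_{a\in A}w(a)|\Theta\rangle\otimes U|a\rangle.$$
Its marginal on the first $n_1$ qudits is $\mathcal E_{A^\perp}(\Theta)$, so
$$\Xi_\psi(x,0)=\mathbf 1_{A^\perp}(x)\,\Xi_\Theta(x).\tag{10}$$

*Step 1: the Bell entropy.* Let $R_x=\operatorname{Tr}_1[(w(x)^\dagger\otimes I)\psi]$, an operator on the ancilla. Then $\Xi_\psi(x,y)=\operatorname{Tr}[R_xw(y)^\dagger]$. The operator $R_x$ is supported on the span of the vectors $U|a\rangle$, and its $(a,a')$ entry has modulus $|A|^{-1}|\Xi_\Theta(x+a'-a)|$. Parseval's identity gives
$$\sum_yP_\psi(x,y)=d^{-n_1}\|R_x\|_{HS}^2=\mathbb E_{a\in A}\,P_\Theta(x+a).\tag{11}$$
This marginal has entropy at most $H(P_\Theta)+\kappa\log d$, and $y$ takes $d^{2n_2}$ values. Since $H(P_\Theta)=\sum_iH(P_{\theta_i})$, Lemma 19 yields
$$\mathbb E\,H(P_\psi)\le2n\log d-0.729k+\kappa\log d.\tag{12}$$

*Step 2: one stabilizer basis.* Fix a Lagrangian $L\subseteq V^{n_1}\oplus V^{n_2}$, and let $B=\{x:(x,0)\in L\}$. This subspace is isotropic. The projection of $L$ to $V^{n_1}$ is $B^\perp$, and its fibers have size $N_2|B|d^{-n_1}$.

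The unitary group acts irreducibly by conjugation on traceless matrices. For $y\ne0$, Schur orthogonality therefore gives
$$\mathbb E_U|\Xi_\psi(x,y)|^2\le\frac{N_2}{N_2^2-1}\|R_x\|_{HS}^2\le\frac2{N_2}\|R_x\|^2_{HS},$$
where $\|R_x\|_{HS}$ does not depend on $U$. Hence
$$\begin{aligned}
\mathbb E_U\sum_{(x,y)\in L,\ y\ne0}|\Xi_\psi(x,y)|^2&\le2|B|\,d^{-n_1}\sum_{x\in B^\perp}\|R_x\|_{HS}^2\\
&=2|B|\,P_\psi(B^\perp\oplus V^{n_2})\\
&=2\sum_{x\in B\cap A^\perp}|\Xi_\Theta(x)|^2.
\end{aligned}$$
The second line is (11). The third uses self-duality for the subspace $B\oplus0$, together with (10).

Now add the terms with $y=0$ and average over $\Theta$. By Lemma 20,
$$\mathbb E\sum_{(x,y)\in L}|\Xi_\psi(x,y)|^2\le3\sum_{x\in B\cap A^\perp}F(x)\le2^kd^{-\kappa}\exp(o(k)).$$
The collision bound and Jensen's inequality then give, uniformly in $L$,
$$\mathbb E\,H_L(\psi)\ge n\log d-k\log2+\kappa\log d-o(k).\tag{13}$$

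*Step 3: all stabilizer bases.* Let $(p_j)$ be the outcome distribution in the basis of $L$. As in [22], the gradient of $H_L$ along the unit sphere has norm at most
$$2\Big(\sum_jp_j\log^2p_j\Big)^{1/2}\le2\Big(\sum_{j:\,p_j>0}p_j\log^2(3+1/p_j)\Big)^{1/2}\le2\log(3+d^n),$$
by concavity of $\log^2$ on $[3,\infty)$.

Realize each $\theta_i$ by applying a Haar-random unitary on $\mathcal K$ to a fixed vector. The vector $|\psi\rangle$ is then a $\sqrt{k+1}$-Lipschitz function of $k+1$ independent Haar-random unitaries. For large $n$, each has size at least $n^6/2$. Lemma 21 applies to $H_L(\psi)$ with $\Lambda=O(n^{3/2})$, and gives
$$\Pr\big[H_L(\psi)\le\mathbb EH_L(\psi)-1\big]\le\exp(-\Omega(n^3)).$$
There are at most $d^{2n^2}$ Lagrangians, and $0\le H_L\le n\log d$. A union bound and (13) therefore show that
$$\mathbb E\,M_{Rz}(\psi)\ge n\log d-k\log2+\kappa\log d-o(k).\tag{14}$$

*Step 4: the gap.* Combining (12) and (14), we obtain
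$$\begin{aligned}
\mathbb E\big[2M_{Rz}(\psi)-H(P_\psi)\big]&\ge(0.729-2\log2)\,k+\kappa\log d-o(k)\\
&=(0.729-2\log2+0.69-o(1))\,k\\
&\ge0.032\,k
\end{aligned}$$
for large $n$. Some realization of $\psi$ attains at least this value. Since $k=(1+o(1))\,n\log d/(12\log n)$ and $0.032/12>1/400$, item 1 of Lemma 5 completes the proof. ∎

**Remark 22.** Theorem 18 does not follow by taking tensor powers of a small counterexample. Each of the two factors would then be a tensor power itself, and its own magic could drop by the same mechanism.

## VI. Conclusion

We have shown that a tensor product retains at least half of the total quantum Ruzsa divergence of magic of its factors. No larger fraction holds in all prime dimensions, even for two copies of a pure two-qudit state. In each fixed prime dimension, the gap for two pure factors can be nearly extensive. The following questions remain open.

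(1) What is the best constant in Theorem 6 for a fixed $d$? Is it strictly larger than $1/2$?

(2) Theorem 12 gives a gap linear in $n$ for every sufficiently large prime. Can the logarithm in Theorem 18 be removed for all primes, and in particular for qubits?

(3) Both constructions are probabilistic. Are there explicit states with the same behavior, and what is the correct order of the error terms in Theorem 12?
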